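# A Rank Dichotomy for the Generalized Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the *generalized assignment problem* (GAP), items are packed into capacitated bins so as to maximize profit, and both the size and the profit of an item may depend on its bin. GAP is APX-hard. Chekuri and Khanna gave a polynomial time approximation scheme (PTAS) for the *multiple knapsack problem* (MKP), where neither depends on the bin, and suggested that this is the strongest special case that avoids APX-hardness.

We show that the tractable region is considerably larger, and we determine its boundary exactly when dependence on the bin is measured by rank. Fix integers $d_s,d_p\ge1$, and consider instances whose size matrix has rank at most $d_s$ and whose profit matrix has rank at most $d_p$. If $d_s=1$, or if $d_s=2$ and $d_p=1$, there is a randomized PTAS. For every other pair the problem is APX-hard. Our schemes allow any number of bins with arbitrary capacities, and they never exceed a capacity.

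## 1 Introduction

We consider the following family of problems.

*Generalized Assignment with Bounded Ranks, $\mathrm{GAP}(d_s,d_p)$:*

INSTANCE: A set of items, a set of bins with capacities $c(j)$, a nonnegative rational size matrix $s(i,j)$ of rank at most $d_s$, and a nonnegative rational profit matrix $p(i,j)$ of rank at most $d_p$.

OBJECTIVE: Assign some of the items to bins, respecting the capacities, so that the total profit is maximized.

Without the rank bounds this is GAP, and MKP is a special case of $\mathrm{GAP}(1,1)$. Chekuri and Khanna [5] set out to locate the point at which GAP becomes APX-hard. They gave a PTAS for MKP, and they showed that hardness appears as soon as an item may have two different sizes, or two different profits. In their hard instances the two values are arranged according to an arbitrary hypergraph. This leaves open the many situations in which the dependence on the bin is strong but comes from a few parameters.

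Rank counts these parameters. Sizes of rank two describe jobs with two components that each machine executes at its own two speeds. They also describe bins that charge their own overhead for every item. Profits of constant rank describe a match between feature vectors of items and of bins.

**Results** We classify all the problems $\mathrm{GAP}(d_s,d_p)$. By a *randomized PTAS* we mean an algorithm that, for each fixed $\epsilon>0$, runs in polynomial time and returns a feasible assignment of expected profit at least $(1-\epsilon)\mathrm{OPT}$.

**Main Theorem** *Fix $d_s,d_p\ge1$. If $d_s=1$ or $(d_s,d_p)=(2,1)$, then $\mathrm{GAP}(d_s,d_p)$ has a randomized PTAS. Otherwise it is APX-hard, and hence has no randomized PTAS unless $\mathrm{NP}=\mathrm{RP}$.*

| | $d_p=1$ | fixed $d_p\ge2$ |
|---|---|---|
| $d_s=1$ | randomized PTAS (contains MKP) | randomized PTAS (Theorem 2) |
| $d_s=2$ | randomized PTAS (Theorem 1) | APX-hard (Theorem 3) |
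| $d_s\ge3$ | APX-hard (Theorem 4) | APX-hard |

Table 1: Approximability of GAP by Rank

The exponents in our running times grow very quickly with $1/\epsilon$, and we make no attempt to optimize them.

Schemes for MKP rely on sorting the items once and replacing each item by a slightly smaller one. In rank two, different bins order the items differently. Our first idea is that it suffices for each pair of items to change order at most once as we move along the bins. We solve a linear program that excludes conflicts only within small blocks of configurations, and we sample from it. Hall's theorem then shows that almost all remaining conflicts can be repaired by substituting items.

Our second idea concerns the space that a bin leaves for items of low profit. This space fluctuates under sampling. We cut the instance into pieces in which only $O(\log n)$ kinds of such space are scarce. These are guessed, and shortages of every other kind are covered by a few reserve bins.

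For sizes of rank one and profits of constant rank, we use LP duality to group the bins into logarithmically many types per profit scale.

**Related work** Kellerer [15] gave a PTAS for MKP with identical bins, and Jansen [13] improved the scheme of [5] to an efficient PTAS. General GAP has a $(1-1/e)$-approximation [11], which Feige and Vondrák [9] improved by a small constant. It is NP-hard to beat $10/11$ [4], and it is hard to beat $129/145$ under the Unique Games Conjecture [19]. We know of no earlier approximation scheme for $\mathrm{GAP}(2,1)$ or $\mathrm{GAP}(1,2)$.

The closest line of work concerns makespan scheduling. Bhaskara et al. [2] introduced low-rank processing times, giving a quasi-polynomial scheme for rank two and APX-hardness for rank four. Chen, Ye and Zhang [7] proved APX-hardness for rank three. Schemes are also known for a constant number of machine types [3]. These results do not transfer to GAP. A makespan scheme overloads the bins, and a makespan gap need only force a single item to be left out. Our reduction for $\mathrm{GAP}(2,2)$ does borrow the geometrically growing coordinates of [2, 7].

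We also use several standard devices: random shifting, linear grouping [10], color coding [1], the treatment of well-separated weights in [12], and the observation from [5] that a logarithmic budget can be divided in only polynomially many ways.

**Organization** Section 2 collects tools and two general reductions. Sections 3 and 4 give the schemes for sizes of rank two and rank one. Section 5 proves the hardness results.

## 2 Preliminaries

Let $n$ be the total number of items and bins. We keep this value of $n$ when passing to subinstances. We assume that $\epsilon$ is small and $1/\epsilon$ is an integer, and we aim for expected profit $(1-O(\epsilon))\mathrm{OPT}$. A *constant* may depend on $\epsilon$ and $d_p$. So may the factor hidden in $O(\cdot)$, except that it is absolute when the argument is a multiple of $\epsilon$ or $\delta$. To *guess* a quantity is to try all its values and keep the best outcome.

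A nonnegative matrix of rank at most two has a nonnegative factorization of that rank, because each row is a nonnegative combination of two extreme rows. We may assume that the factors of the size matrix are strictly positive. To see this, scale sizes and capacities to integers, add $1/2$ to each capacity, and add a tiny amount to each entry of the factors. The feasible packings do not change.

Let $\Lambda$ be the value of the natural LP relaxation, restricted to pairs with $s(i,j)\le c(j)$. Then $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$ [5, 18]. We use three further published results.

**Theorem A (Shmoys and Tardos [18])** *Let $x\ge0$ satisfy $\sum_jx_{ij}\le1$ for every item. In polynomial time one can find an integral assignment, supported on $x$ and of at least the same profit, in which bin $j$ receives at most $\lceil\sum_ix_{ij}\rceil$ items, of total size at most $\sum_is(i,j)x_{ij}+\max\{s(i,j):x_{ij}>0\}$.*

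**Theorem B (Chekuri, Vondrák and Zenklusen [6])** *Fix $\epsilon,\xi>0$. Given a fractional matching $x$ in a bipartite multigraph, one can sample in polynomial time a matching $F$ that contains each edge $e$ with probability $(1-\epsilon)x_e$. Moreover, there is $c=c(\epsilon,\xi)>0$ such that for all edge weights $a_e\in[0,1]$ and all $N\ge a\cdot x$,*
$$\Pr\big[\,|a(F)-\mathbb E\,a(F)|>\xi N\,\big]\le2e^{-cN}.$$

This additive form follows directly from the multiplicative tail bounds in [6].

**Theorem C (Dvořák and Sereni [8, Lemmas 17 and 18])** *Given a graph of constant treewidth and constant maximum degree, and a constant $\xi>0$, one can delete a random set of vertices so that each vertex is deleted with probability at most $\xi$ and every remaining component has constant size.*

Their construction takes polynomial time given a tree decomposition.

**Levels** Given $R>1$, choose $\theta$ uniformly from $\{0,\dots,1/\epsilon-1\}$ and cut the positive reals at the points $R^{\theta+t/\epsilon}$, $t\in\mathbb Z$. The resulting intervals, closed on the left, are the *$R$-levels*. A number is *marginal* if it is less than $R$ times the left end of its level. This happens with probability $\epsilon$. A number that is not marginal is more than $R$ times any number in a lower level.

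**Brackets** Consider a chain of sets, each of measure at most $\mu$. Split $[0,\mu]$ into $1/\xi$ equal intervals. For each interval, keep the smallest and the largest set whose measure falls in it. We call these at most $2/\xi$ sets *brackets*. Every set of the chain lies between two brackets whose measures differ by at most $\xi\mu$.

Throughout, $D=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$.

**Lemma 2.1** *Suppose that for each item $i$ with $o_i>0$ there are $D$ bins in which $i$ has profit at least $o_i$ and takes at most $1/n$ of the capacity. Evaluate an assignment by letting each unpacked item earn $o_i$. Then any assignment can be converted into one whose expected true profit is at least $1-\epsilon$ times this value.*

**Proof.** Empty each bin independently with probability $\epsilon$. Put each previously unpacked item into one of its $D$ bins, if one of them was emptied. No capacity is exceeded. Each item loses its value with probability at most $\max\{\epsilon,(1-\epsilon)^D\}=\epsilon$. □

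We call $o_i$ the *outside option* of item $i$.

**Lemma 2.2** *Let the items be partitioned into pieces $P_1,P_2,\dots$, where $P_t$ may use only the bins in a set $\mathcal B_t$. Suppose that for every $t$, only $O(1)$ bins lie in both $\bigcup_{t'\le t}\mathcal B_{t'}$ and $\bigcup_{t'>t}\mathcal B_{t'}$. Call a bin* shared *if it lies in more than one $\mathcal B_t$. Suppose also that each instance $(P_t,\mathcal B_t)$, with the capacities of its shared bins reduced arbitrarily, has a polynomial time $(1-O(\epsilon))$-approximation. Then so does the whole instance.*

**Proof.** Each $\mathcal B_t$ contains $O(1)$ shared bins, since each of them crosses the cut just before or just after $t$.

Consider a shared bin $j$ in an optimal solution. If it holds at most $1/\epsilon$ items, let $Q$ be its content and let $u=0$. Otherwise take its $1/\epsilon$ largest items, discard the least profitable of them, and call the others $Q$. Let $u$ be $1/n$ times the size of the discarded item. Every item outside $Q$ has size at most $nu$, and the freed space lets us round all these sizes up to multiples of $u$.

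Hence there is a solution of profit $(1-\epsilon)\mathrm{OPT}$ in which $P_t$ uses at most $s(Q\cap P_t,j)+uk_t$ of bin $j$. Here the $k_t\ge0$ are integers with $\sum_tk_t\le n^2$ and $s(Q,j)+u\sum_tk_t\le c(j)$.

There are polynomially many choices of $(Q,u)$. We run a dynamic program along the pieces. Its state records, for each bin crossing the current cut, the pair $(Q,u)$ and the number of units spent. A transition chooses the numbers $k_t$ and calls the given algorithm on $P_t$. □

## 3 A PTAS for Sizes of Rank Two

After scaling columns, every capacity is $1$ and
$$s(i,j)=\frac{a_i}{A_j}+\frac{b_i}{B_j},\qquad p(i,j)=\alpha_i\beta_j,$$
where $a_i,b_i,A_j,B_j>0$. Pairs of numbers are compared coordinatewise. We will reduce to instances of the following kind.

**Definition 3.1** (Tame Instances) *An instance with sizes as above is* tame *if its bins are split into $O(1)$* grades *and its items into* classes*, with the following properties.*

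- *Profit depends only on the class and the grade.*
- *Each class has a* weight*, which is a power of $1+\epsilon$, and only $O(1)$ classes have any given weight.*
- *The positive profits of an item of weight $w_i$ lie in $[w_i/\Gamma,w_i]$, for a constant $\Gamma$.*

*A pair $(i,j)$ is* live *if $s(i,j)\le1$ and $p(i,j)>0$.*

**Definition 3.2** (Shapes) *A* shape *is a pair of powers of $1+\epsilon$. Let $\bar A_j,\bar B_j$ be $A_j,B_j$ rounded down to such powers. A power $r\le1$ of $1+\epsilon$ is* relevant *to bin $j$ if $s(i,j)/2\le r\le n\,s(i,j)$ for some live pair $(i,j)$. The shape of $(j,r)$ is $(r\bar A_j,r\bar B_j)$.*

*A shape is* common *for a grade if it is at most $(A_j,B_j)$ for at least $D'$ bins of that grade, and* rare *otherwise. Let $\rho_j$ be the number of relevant $r$ for which the shape of $(j,r)$ is rare for the grade of $j$.*

**Proposition 1** *For a sufficiently large constant $D'$, tame instances have a randomized $(1-O(\epsilon))$-approximation whose running time is a polynomial times $\prod_j(1+\rho_j)$.*

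Section 3.1 reduces the problem to tame instances in which this product is polynomial. Sections 3.2–3.4 prove the proposition.

### 3.1 Cutting the Instance into Pieces

Delete items with $\alpha_i=0$ and bins with $\beta_j=0$. Round the remaining $\alpha_i,\beta_j$ down to powers of $1+\epsilon$. Form $(1/\epsilon)$-levels and delete the bins whose $\beta_j$ is marginal.

We solve a separate instance for the bins of each level, using all the items, and keep each item only in the highest level that packs it. The separate optima add up to at least the optimum. The removed copies of an item are worth at most $2\epsilon$ times the copy that is kept. We may therefore assume that all $\beta_j$ lie in one level. A grade is the set of bins with a given $\beta_j$, and there are $G=O(1)$ grades.

Next form $2n$-levels and delete the bins for which $A_j$ or $B_j$ is marginal. The *cell* of an item is the point of $\mathbb Z^2$ given by the levels of $(a_i,b_i)$. The cell of a bin is given by the levels of $(A_j,B_j)$. If an item fits in a bin, its cell is at most that of the bin. If its cell is smaller in both coordinates, then $s(i,j)\le1/n$.

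For a grade $g$, let $U_g$ be the set of cells $x$ such that at least $D$ bins of grade $g$ have cell at least $x$. Let $\Omega_g=U_g-(1,1)$. Both sets are closed downward. The *rim* of $g$ is $U_g\setminus\Omega_g$.

A *diagonal* is a set of cells on which $x_1-x_2$ is constant. A nonempty rim has exactly one cell on each diagonal and forms a staircase path. Its maximal horizontal and vertical segments are its *runs*. A bin is *inner* if its cell lies in $U_g$ for its own grade $g$, and *outer* otherwise.

Give item $i$ the outside option $o_i=\alpha_i\beta$, where $\beta$ is the largest value of a grade $g$ for which $\Omega_g$ contains the cell of $i$. If there is no such grade, let $o_i=0$. By Lemma 2.1 it suffices to approximate the instance with profits $\max\{p(i,j)-o_i,0\}$.

This instance is tame: a class is determined by $(\alpha_i,o_i)$, and $w_i=\alpha_i\max_j\beta_j$. If $(i,j)$ is live and $j$ has grade $g$, then the cell of $i$ lies outside $\Omega_g$.

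For an outer bin $j$ of grade $g$, let $I_j$ be the set of diagonals that contain a cell which is outside $\Omega_g$ and at most the cell of $j$. It contains the diagonal of every item that is live with $j$.

**Lemma 3.1** *(a) If $(i,j)$ is live and $j$ is inner, then the cells of $i$ and $j$ lie on a common run.*

*(b) Each $I_j$ is an interval, and each diagonal lies in $I_j$ for at most $3DG$ outer bins.*

**Proof.** (a) Let $g$ be the grade of $j$. Every cell between those of $i$ and $j$ is in $U_g$ and outside $\Omega_g$, so it lies on the rim. The two cells agree in some coordinate, since otherwise the cell of $i$ would be in $\Omega_g$.

(b) From any cell counted in $I_j$ we can walk up to the cell of $j$ by unit steps without entering $\Omega_g$. So $I_j$ is an interval.

Fix a grade $g$ and a diagonal. If $U_g$ is empty, the grade has fewer than $D$ bins. Otherwise let $x$ be the rim cell on the diagonal. If $I_j$ contains the diagonal, then the cell of $j$ is at least $x$. Since $j$ is outer, its cell is at least one of three cells: $x+(1,1)$, the first cell outside $U_g$ directly above $x$, or the first such cell directly to the right of $x$. None of the three is in $U_g$, so each accounts for fewer than $D$ bins. □

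Form a graph on the runs of all grades, joining two runs if they share a cell. A run meets any other rim in a contiguous segment, so all degrees are at most $3G$. Each run occupies an interval of diagonals, and each diagonal meets at most $2G$ runs. This gives a path decomposition of width at most $2G$.

Apply Theorem C with $\xi=\epsilon/(2G)$, and delete the items whose cells lie on deleted runs. Each item is deleted with probability at most $\epsilon$. The items on the runs of each remaining component form a piece. Each item that lies on no run is a piece by itself. Let $\mathcal B_P$ be the set of bins that are live with some item of piece $P$.

**Lemma 3.2** *Only outer bins are shared, each $\mathcal B_P$ contains $O(1)$ outer bins, and the pieces can be ordered so that $O(1)$ bins cross each cut.*

**Proof.** The runs through one cell are pairwise adjacent. By Lemma 3.1(a), an inner bin therefore belongs to at most one $\mathcal B_P$.

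A piece that lies on no run has $O(1)$ outer bins by Lemma 3.1(b). For any other piece, fix one of its $O(1)$ runs and a grade $g$. The cells of the items on this run are totally ordered. Let $x$ be the least of them outside $\Omega_g$. If an outer bin $j$ of grade $g$ is live with one of these items, then $I_j$ contains the diagonal of $x$. Hence there are $O(1)$ such bins.

Let $I_P$ be the smallest interval containing the diagonals of the items of $P$. Order the pieces by the left ends of these intervals. Consider a cut, and let $\ell$ be the left end for the first piece after it.

Suppose bin $j$ crosses the cut. Then $I_j$ contains a diagonal that is at least $\ell$. It also contains the diagonal $\ell'$ of an item in some piece $P$ before the cut. If $\ell'\le\ell$, then $\ell\in I_j$, which holds for $O(1)$ bins. Otherwise $I_P$ contains both $\ell$ and $\ell'$, so some run of $P$ meets $\ell$. There are at most $2G$ such pieces, each with $O(1)$ outer bins. □

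**Lemma 3.3** *In each instance $(P,\mathcal B_P)$, however the shared bins are reduced, $\prod_j(1+\rho_j)$ is polynomial in $n$.*

**Proof.** Every bin has $O(n\log n)$ relevant values, so the $O(1)$ outer bins contribute a polynomial factor.

By Lemma 3.1(a), a live pair with an inner bin shares a level in one coordinate, and so $s(i,j)\ge(2n)^{-1/\epsilon}$. Thus every value $r$ relevant to an inner bin is at least $n^{-O(1)}$.

Consider the inner bins of one grade on one vertical run. Their values $A_j$ lie in one level, so the first coordinates of their relevant shapes take $O(\log n)$ values. For each value, fewer than $D'$ of these bins have a rare shape with that first coordinate. Otherwise the lowest of those shapes would be common.

Horizontal runs are symmetric, and the piece has $O(1)$ runs. Hence $\sum\rho_j=O(\log n)$ over the inner bins, and they contribute a factor $2^{O(\log n)}$. □

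### 3.2 Guessing and the Linear Program

We now prove Proposition 1. Let $\delta=\epsilon/\Gamma$, where we take $\Gamma$ to be an integer, and let $W=\Gamma\Lambda$. An optimal solution that uses only live pairs has total weight at most $W$. Losing items of weight $O(\delta W)$ costs profit $O(\epsilon\,\mathrm{OPT})$.

Given a constant $\eta\le\delta$ with $1/\eta$ an integer, define the following constants, in this order.

- Let $q=2/\eta$ and $R=(2/\eta)^{1/\epsilon}$.
- Let $\kappa$ bound the number of classes whose weights lie in an interval of ratio $2R/\eta$. Let $\xi=1/\lceil q\kappa R/\delta\rceil$.
- Let $T=1/\delta$. Let $K_0=1,K_1,\dots,K_T$ be integers, each a sufficiently large multiple of the previous one. Let $K=2K_T/\epsilon$.
- Let $\eta'$ be sufficiently small in terms of all the above.

Starting from $\eta=\delta$ and applying the map $\eta\mapsto\eta'$ repeatedly gives $1/\epsilon$ candidates for $\eta$. We guess one of them. The constant $D'$ is chosen last, large enough for every candidate.

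The $(2/\eta)$-levels are called *scales*. For each bin $j$ we also guess either a relevant value $r_j$ whose shape is rare, or that there is none. This takes $\prod_j(1+\rho_j)$ guesses.

A *configuration* $C=(j,Q,r,\pi)$ consists of a bin $j$ and the following data.

- A power of two $\pi$ that is not marginal, between $\frac12\min_iw_i$ and $n\max_iw_i$. Its scale is the scale of $C$.
- A *core* $Q$ of at most $q$ items that are live with $j$ and have weights in $(\eta\pi,2\pi]$.
- A number $r$ with $s(Q,j)+r\le1$. If $r_j$ was guessed, then $r=r_j$. Otherwise $r=0$, or $r$ is relevant and the shape of $(j,r)$ is common.

The values of $\pi$ in different scales differ by a factor of more than $2/\eta$. So each class appears in the cores of at most one scale.

An item is *sand* for $C$ if it is live with $j$, $w_i\le\eta'\pi$, and $s(i,j)\le\epsilon r$. A *$k$-block* is a set of at most $k$ configurations with distinct bins and disjoint cores.

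Number the bins in nondecreasing order of $A_j/B_j$. The LP has a variable $y_C\ge0$ for each configuration and a variable $x_{iC}\in[0,y_C]$ for each of its sand items. It maximizes the total profit of cores and sand, subject to the following constraints.

1. The configurations of each bin have total value at most $1$.
2. For each item, $\sum_{C:\,i\in Q_C}y_C+\sum_Cx_{iC}\le1$.
3. For each $C$, $\sum_is(i,j)x_{iC}\le ry_C$ and $w(Q)y_C+\sum_iw_ix_{iC}\le2\pi y_C$.
4. $\sum_C\pi_Cy_C\le W$.
5. Fix any scale, any interval $I$ of bins, and any $k\le K$. Let $y(I)$ be the total value of the configurations of that scale in $I$. The restriction of $y$ to these configurations is a nonnegative combination of indicator vectors of $k$-blocks, with coefficients summing to at most $1+y(I)/k$.

With variables for the coefficients in constraint 5, the LP has polynomial size.

**Lemma 3.4** *For suitable guesses, the expected LP value is at least $(1-O(\epsilon))\mathrm{OPT}$.*

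**Proof.** Take an optimal solution. For each nonempty bin, let $\pi_j$ be the weight of its content rounded down to a power of two. For some candidate $\eta$, the items with $\eta'\pi_j<w_i\le\eta\pi_j$ have total profit at most $\epsilon\,\mathrm{OPT}$. Discard them, and discard the contents of the bins whose $\pi_j$ is marginal.

In bin $j$, the items with $w_i>\eta\pi_j$ form the core. Let $S$ be the set of other items. If $|S|\le2/\epsilon$, discard $S$ and put $r=0$. Otherwise let $r$ be $s(S,j)$ rounded down to a power of $1+\epsilon$. The largest item of $S$ shows that $r$ is relevant.

Discard the $2/\epsilon$ largest items of $S$, whose weight is at most $2\eta'\pi_j/\epsilon\le\delta\pi_j$. The others have size at most $\epsilon r$, and we take each of them to the extent $1/(1+\epsilon)$. We guess $r_j=r$ exactly when $r>0$ and its shape is rare.

Constraints 1–4 hold. So does constraint 5, because any $N$ configurations of this solution split into $\lceil N/k\rceil$ blocks. □

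### 3.3 Sampling and Substituting Items

Fix a scale, and let $Y$ be the total value of its configurations. For $0\le t\le T$, group the bins $j$ according to $\lfloor y([1,j))/K_t\rfloor$. This gives nested partitions $\mathcal P_0,\dots,\mathcal P_T$ of the bins into intervals. Every interval of $\mathcal P_t$ has value at most $2K_t$. If $\mathcal P_t$ has more than one interval, then it has at most $2Y/K_t$.

Let $y_i(I)$ be the value of the configurations of this scale in $I$ whose core contains $i$. Let $y_i$ be the same quantity over all bins. Put
$$\Phi_t=\sum_iw_i\sum_{\{I,I'\}}y_i(I)\,y_i(I'),$$
where the inner sum is over pairs of distinct intervals of $\mathcal P_t$ inside one interval of $\mathcal P_{t+1}$. Two bins are separated in this way for at most one $t$, and $y_i\le1$. Hence $\sum_{t<T}\Phi_t\le\sum_iw_iy_i$.

Choose $t<T$ with $\Phi_t\le\delta\sum_iw_iy_i$. By constraints 3 and 4, the chosen values $\Phi_t$ of all scales sum to at most $2\delta W$. The intervals of $\mathcal P_t$ are called *windows*, and those of $\mathcal P_{t+1}$ are called *sections*.

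In each window, apply constraint 5 with $k=2K_t/\epsilon$. The coefficients sum to at most $1+\epsilon$. Divide them by $1+\epsilon$ and use them as probabilities to sample at most one block. Do this independently for all windows of all scales. Configuration $C$ is then sampled with probability $y_C/(1+\epsilon)$.

If a bin is sampled in several scales, only its configuration of highest scale *survives*. Let $\bar y_C$ be the probability that $C$ survives. By independence it is easily computed.

We create two kinds of *demands*.

- For each item $i$ in the core of a surviving configuration of bin $j$, there is a demand $(i,j)$ of amount $1$.
- For every configuration $C$ of bin $j$ with $y_C>0$, whether sampled or not, and each of its sand items $i$, there is a demand $(i,j)$ of amount $x_{iC}\bar y_C/y_C$.

The sand demands are thus deterministic. In each bin, the values $2\pi$ of the configurations that do not survive sum to at most $2\eta$ times the value $\pi$ of the survivor. So the expected profit of the demands is at least $\mathrm{LP}/(1+\epsilon)-2\eta W$.

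A demand $(i,j)$ may be *served* by any item of
$$P_j(i)=\{i'\text{ in the class of }i:\ s(i',j)\le s(i,j)\}.$$
Such a substitution preserves profit and does not increase size.

**Lemma 3.5** *The demands can be served fractionally, using each item to an extent of at most $1$, except for a part of expected weight $O(\delta W)$.*

**Proof.** We solve a maximum flow problem for each class. If a class occurs in no core, its demands are served by their own items. Otherwise let $w$ be its weight, and consider the one scale in whose cores it occurs.

By Hall's theorem, the unserved amount is the maximum, over sets $A$ of items of the class, of
$$\mathrm{def}(A)=\big(\text{total amount of the demands }(i,j)\text{ with }P_j(i)\subseteq A\big)-|A|.$$

*The interval property.* The quantity $A_j\big(s(i',j)-s(i,j)\big)$ is an affine function of $A_j/B_j$. If it is positive at two bins, it is positive at every bin between them. Therefore
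$$P_x(i)\subseteq P_j(i)\cup P_{j'}(i)\qquad\text{whenever }j\le x\le j'.$$
It follows that $J_i=\{j:P_j(i)\subseteq A\}$ is an interval of bins. If $J_i$ is nonempty, then $i\in A$. Also, $H_j=\{i:j\in J_i\}$ is a prefix of the class in the size order of bin $j$.

*Bounding the deficiency.* Call the first bin of each section, other than the first section, a *boundary*. An item is *long* if $J_i$ contains a boundary. For a section $U$, let $H_U=H_x\cup H_{x'}$, where $x$ is the boundary that starts $U$ and $x'$ is the next boundary. We omit either term if that boundary does not exist.

All items of $H_U$ are long. If $i$ is long and $J_i$ meets $U$, then $i\in H_U$. If $i$ is not long, then $J_i$ lies inside a single section.

Let $X_i(U)$ be the number of sampled cores in $U$ that contain $i$. Let $\sigma_i(U)$ be the amount of sand demand for $i$ at the bins of $U$. Constraint 2 gives $\sum_U\big(\mathbb EX_i(U)+\sigma_i(U)\big)\le1$.

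Charge each long item's expected demand to its own unit in $|A|$. Charge each other item with $J_i\neq\emptyset$ for its actual demand in the section containing $J_i$. We obtain
$$\mathrm{def}(A)\le\sum_U\sum_{i\in H_U}\big(X_i(U)-\mathbb EX_i(U)\big)+\sum_U\sum_i\big(X_i(U)+\sigma_i(U)-1\big)^+.\tag{1}$$

*The first sum in (1).* This sum is zero if there is only one section. Otherwise fix $U$, and put $\mu=2qK_{t+1}$, so that $\sum_i\mathbb EX_i(U)\le\mu$. Whatever $A$ is, $H_U$ is a union of two sets, one from each of two fixed chains.

Take brackets for both chains with respect to the measure $\mathbb EX_i(U)$. Then $H_U$ lies in one of at most $4/\xi^2$ fixed sets, whose measure exceeds that of $H_U$ by at most $2\xi\mu$. For a fixed set, the count is a sum over windows of independent variables in $[0,kq]$. Its variance is at most $kq\mu$.

Thus the maximum over $A$ of the term for $U$ has expectation at most
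$$2\xi\mu+4\xi^{-2}\sqrt{kq\mu}\le3\xi\mu,$$
provided that $K_{t+1}$ is large enough compared with $K_t$. Summing over at most $2Y/K_{t+1}$ sections gives $12\xi qY$.

Let $\pi_0$ be the least value of $\pi$ in the scale. Its cores involve at most $\kappa$ classes, each of weight at most $2R\pi_0$. Their total contribution in weight is at most $24\xi q\kappa R\pi_0Y\le24\delta\pi_0Y$. By constraint 4, this sums to at most $24\delta W$ over all scales.

*The second sum in (1).* This sum does not depend on $A$. For an integer $X\ge0$ and $\sigma\in[0,1]$ we have $(X+\sigma-1)^+\le\binom X2+X\sigma$.

Each window contributes at most one to $X_i(U)$, since the cores of a block are disjoint. The windows are independent. So the terms $\binom X2$ have total expected weight at most the sum of the chosen $\Phi_t$, which is at most $2\delta W$.

Finally, $\sigma_i(U)$ is at most the sum of $y_C$ over the configurations at bins of $U$, of any scale, with $w\le\eta'\pi_C$. We also have $\sum_i\mathbb EX_i(U)\le2qK_T$. So the terms $X\sigma$ have total expected weight at most
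$$2qK_T\sum_Cy_C\sum_{\text{classes with }w\le\eta'\pi_C}w.$$
The inner sum is a geometric series, bounded by a constant times $\eta'\pi_C$. By constraint 4, the whole expression is at most $\delta W$ when $\eta'$ is small enough. □

### 3.4 Packing the Sand

We have found items for the sand demands, and it remains to find space for them. Multiply all the served sand by $(1-2\epsilon)^2/(1+\epsilon)$.

Suppose $r_j$ was guessed for bin $j$. Then space $r_j$ is free in that bin whatever was sampled. By constraints 1 and 3, its sand takes at most $(1-2\epsilon)r_j$, and we leave this sand where it is.

All other sand belongs to configurations of common shape. We treat each grade separately. For a shape $k=(A,B)$, write $|i|_k=a_i/A+b_i/B$. If $k$ is the shape of $(j,r)$, then
$$s(i,j)/r\le|i|_k\le(1+\epsilon)s(i,j)/r.$$

Let $n_k$ be the expected number of surviving configurations of shape $k$. Measured by $|\cdot|_k$, the sand of shape $k$ has total size at most $(1-2\epsilon)^2n_k$, and each of its items has size at most $2\epsilon$. Each surviving configuration of shape $k'\ge k$ provides a *slot*, namely its free space $r$. An item $i$ takes at most a fraction $|i|_k$ of such a slot.

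Call the maximal common shapes *corners*. Distinct corners differ in both coordinates. Assign each common shape $k$ to a corner $\hat k\ge k$, and let its *depth* be the largest integer $h$ with $(1+\epsilon)^hk\le\hat k$. Then $k$ agrees with $(1+\epsilon)^{-h}\hat k$ in some coordinate. So the shapes with a given corner and depth split into two totally ordered *chains*.

For a shape $k$, let $N_{\ge k}$ be the number of slots whose shape is in the chain of $k$ and is at least $k$. Let $n_{\ge k}=\mathbb EN_{\ge k}$.

**Lemma 3.6** *There is a constant $K'$, depending only on $K$ and $\epsilon$, such that for each chain, with probability at least $1-\epsilon$, all its shapes satisfy $N_{\ge k}\ge(1-2\epsilon)n_{\ge k}-K'$.*

**Proof.** Write $N=N_{\ge k}=\sum_jZ_j$, where $Z_j$ indicates that bin $j$ provides one of the counted slots. We first show that $\mathrm{Var}\,N\le4K\,\mathbb EN$.

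Resample one window, obtaining $N'=\sum_jZ_j'$. At most $2K$ indicators change. By symmetry,
$$\mathbb E(N-N')^2\le4K\sum_j\Pr[Z_j=1,\,Z_j'=0].$$
The event on the right requires one of two things. Either the survivor of $j$ came from this window, or the new block contains $j$. The second event is independent of $Z_j$. Summed over all windows, and using constraint 1, the probabilities total at most $2\Pr[Z_j=1]$. The Efron–Stein inequality bounds the variance by half the sum of $\mathbb E(N-N')^2$ over the windows, which gives the claim.

For each integer $e\ge0$, take the largest $k$ in the chain with $n_{\ge k}\ge K'(1+\epsilon)^e$, if there is one. By Chebyshev's inequality, $N_{\ge k}<(1-\epsilon)n_{\ge k}$ has probability at most $4K/(\epsilon^2K'(1+\epsilon)^e)$. These bounds sum to at most $\epsilon$ for large $K'$.

If none of these events occurs, monotonicity gives $N_{\ge k}\ge(1-2\epsilon)n_{\ge k}$ whenever $n_{\ge k}\ge K'$. For the other shapes the inequality is trivial. □

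Discard the sand of every chain for which the inequalities fail. The sand demands are deterministic, so the expected loss is at most an $\epsilon$ fraction of their profit.

In every other chain, work from the top down and fill each slot fractionally, up to a $1-2\epsilon$ fraction of its space, with sand of its own or a smaller shape. The inequalities leave a *surplus* of size at most $K'$, where each item is measured in its own shape.

A chain of depth $h$ has surplus at most $K'(1+\epsilon)^{-h}$ when measured by $|\cdot|_{\hat k}$. So the total surplus of a corner is at most $4K'/\epsilon$ in that measure.

Now empty each bin independently with probability $\epsilon$, discarding its core and its sand. Each corner is at most $(A_j,B_j)$ for at least $D'$ bins of its grade. For large $D'$, with probability at least $1-\epsilon$, at least $\epsilon D'/2$ of these bins are emptied. In that case spread the corner's surplus evenly over them. Otherwise discard it.

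If $\hat k=(A,B)\le(A_j,B_j)$, then $s(i,j)\le(A/A_j+B/B_j)\,|i|_{\hat k}$. The corners have distinct coordinates, so these factors sum to at most $4/\epsilon$ over all corners below bin $j$. An emptied bin therefore receives load at most
$$\frac{2}{\epsilon D'}\cdot\frac{4K'}{\epsilon}\cdot\frac4\epsilon\le\frac12$$
for large $D'$. Each of its items has size at most $2\epsilon$.

Finally, apply Theorem A. As its bins, take each remaining core demand, each remaining slot or guessed space $r_j$, and each emptied bin. A core demand receives at most one item, which is no larger than the item it replaces. Each of the other bins has room for one item beyond its fractional load. So the assignment is feasible.

Items have been replaced only within their class and moved only within a grade, so their profits are unchanged. Every step loses $O(\epsilon\,\mathrm{OPT})$ in expectation. This proves Proposition 1. Together with Lemmas 2.1, 2.2, 3.2 and 3.3, it gives our first theorem.

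**Theorem 1** *$\mathrm{GAP}(2,1)$ has a randomized PTAS.*

## 4 A PTAS for Sizes of Rank One

After scaling columns, $s(i,j)=s_i>0$. We use the following fact. Vectors with entries in $[0,1]$ that span a space of dimension $d$ can be split greedily into at most $(1+4/\epsilon)^d$ *clusters* of $\ell_\infty$-diameter at most $\epsilon$. This is the usual volume bound for an $\epsilon/2$-net.

### 4.1 Reducing the Range of Sizes

**Lemma 4.1** *It suffices to treat instances with profit rank at most $d_p+1$ in which all sizes and capacities lie in $[1,n^{O(1)}]$.*

**Proof.** Form $n$-levels and delete the bins of marginal capacity. An item does not fit in a bin of lower level, and it takes at most $1/n$ of a bin of higher level.

Among the profits of item $i$ in bins of higher level, let $h_i$ be the largest and $o_i$ the $D$th largest. Either is $0$ if it does not exist. All items can take their best higher bin simultaneously, so $\sum_ih_i\le\mathrm{OPT}$.

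Give item $i$ the outside option $o_i$, as Lemma 2.1 allows. Call $(i,j)$ *exceptional* if $j$ has higher level than $i$ and $p(i,j)>o_i+\epsilon h_i$. Giving up all other pairs with a bin of higher level costs at most $\epsilon\,\mathrm{OPT}$.

Let $P_t$ be the set of items of level $t$. Let $\mathcal B_t$ consist of the bins of level $t$, the bins exceptional for some item of $P_t$, and a private bin of unlimited capacity with profits $o_i$.

A bin that crosses the cut after $t$ has level above $t$ and is exceptional for an item of level at most $t$. Cluster the bins of level above $t$ by the vectors $(p(i,j)/h_i)_i$, where $i$ ranges over the items of level at most $t$ with $h_i>0$. If the cluster of $j$ has at least $D$ members, then $o_i\ge p(i,j)-\epsilon h_i$ for all these items. So only $O(1)$ bins cross the cut, and Lemma 2.2 applies.

In each piece, the sizes are within a factor $n^{1/\epsilon}$ of each other, and the private bin raises the profit rank by at most one. Scale the smallest size to $1$, remove the bins of capacity below $1$, and reduce any capacity that exceeds the total size to that total. □

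### 4.2 Types and Heavy Bins

An optimal dual solution of the natural LP gives $u_i,z_j\ge0$ with $\sum_iu_i+\sum_jz_j=\Lambda$ and
$$p(i,j)\le u_i+z_js_i/c(j)\qquad\text{whenever }s_i\le c(j).$$

Let $V\in[1,n^{O(1)}]$ be a power of $1+\epsilon$, and let $\pi\in[\Lambda/n,4\Lambda]$ be a power of two. Cluster the bins with $c(j)\ge V$ and $z_j\le\pi$ by the vectors
$$\Big(\frac{p(i,j)}{u_i+\pi s_i/V}\Big)_{i:\,s_i\le V},$$
whose entries lie in $[0,1]$.

A *type* $k$ consists of such values $V_k,\pi_k$ and a cluster $J_k$. There are $O(\log n)$ types for each $\pi$. For $s_i\le V_k$, put $p_k(i)=\min_{j\in J_k}p(i,j)$. Then for every $j\in J_k$,
$$p(i,j)-\epsilon\,(u_i+\pi_ks_i/V_k)\le p_k(i)\le p(i,j).\tag{2}$$

We choose a large constant $N_0$ and a small constant $\gamma$, and then a much smaller constant $\eta$.

Fix an optimal solution, with content $S_j$ in bin $j$. Let $\pi_j$ be $z_j+u(S_j)+\Lambda/n$ rounded up to a power of two. The profit of bin $j$ is at most $\pi_j$, and $\sum_j\pi_j\le4\Lambda$.

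Guess $\tau=\eta^t\Lambda/\log n$, with $1\le t\le1/\epsilon$, such that the items with profit in $(\eta\tau,\tau]$ and the bins with $\pi_j\in(\eta\tau,\tau]$ account for profit at most $2\epsilon\,\mathrm{OPT}$. Discard those items and the contents of those bins.

A bin is *heavy* if $\pi_j>\tau$ and *light* if $\pi_j\le\eta\tau$. An item is *big* if its profit exceeds $\tau$. Big items lie in heavy bins. There are at most $h=\lceil4\Lambda/\tau\rceil=O(\log n)$ heavy bins and at most $h$ big items.

Suppose a heavy bin $j$ holds a nonempty set $S$ of items that are not big. Let $V$ be their total size rounded down to a power of $1+\epsilon$. We say that $j$ *hosts a slot* of the type $k$ with $V_k=V$, $\pi_k=\pi_j$ and $j\in J_k$.

Discard the $\lceil2/\gamma\rceil$ largest items of $S$. This loses at most $\epsilon\tau$ when $\eta$ is small. The other items have size at most $\gamma V$, and they fit in the slot when each is taken to the extent $1/(1+\epsilon)$.

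**Lemma 4.2** *The multiset $\mathcal M$ of slot types can be guessed in polynomial time.*

**Proof.** Its members satisfy $\pi_k>\tau$ and $\sum\pi_k\le4\Lambda$. The number of such multisets is at most
$$2^{4\Lambda/\tau}\prod_{k:\,\pi_k>\tau}\big(1-2^{-\pi_k/\tau}\big)^{-1}.$$
There are $O(\log n)$ types for each power of two, so $\sum_k2^{-\pi_k/\tau}=O(\log n)$. The bound is therefore $2^{O(\log n)}$. □

**Lemma 4.3** *In polynomial time we can give each slot $k$ of $\mathcal M$ its own host in $J_k$, and pack at most $h$ items so that each host keeps space $V_k$ free. The expected profit of these items is at least $1-O(\epsilon)$ times that of the big items.*

**Proof.** Color the items randomly with $h$ colors, and repeat $\lceil e^h/\epsilon\rceil$ times. With probability at least $1-\epsilon$, the big items receive distinct colors in some repetition.

For each coloring, run a dynamic program over the bins. Its state is the set of colors used and the set of slots hosted, so there are $2^{O(h)}$ states per bin. A transition gives the current bin at most one slot and a set of new colors. It then packs at most one item of each of these colors. This is a multiple-choice knapsack problem, which has an FPTAS [16]. □

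Remove the at most $h$ items and $2h$ bins used in Lemma 4.3, keeping the slots available. Each removal costs the light bins and slot contents of the optimal solution at most $\eta\tau$. The total cost is at most $3h\eta\tau\le15\eta\Lambda$.

### 4.3 Packing the Remaining Items

A type is *light* if $\pi_k\le\eta\tau$. Relative to a light type $k$, an item is *giant* if $s_i>V_k$, *medium* if $\epsilon V_k<s_i\le V_k$, and *small* otherwise. Its *value* is $p(i,j)$ if it is a giant in bin $j$, and $p_k(i)$ otherwise. For type $k$ we use only items of value at most $\pi_k$.

A *pattern* $C$ of type $k$ consists of a remaining bin $j\in J_k$ with $c(j)<2V_k$, and a set of giant and medium items that fits in $j$. It contains at most one giant and at most $2/\epsilon$ medium items. Let $r_C$ be the space it leaves free.

We write an LP with a variable $y_C$ for each pattern, and a variable $x_{ik}$ for each light type and each item that is not giant for it. For each slot $k$ there is also a variable $x_{ik}$, of value $p_k(i)$, for each item with $s_i\le\gamma V_k$ and $p_k(i)\le\eta\tau$. Let $n_k$ be the sum of $y_C$ over the patterns of type $k$.

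The objective is the total value of the giants and of the variables $x_{ik}$. The constraints are as follows.

1. Each bin is used by patterns to an extent of at most $1$. Each item is used, as a giant or through the variables $x_{ik}$, to an extent of at most $1$.
2. For a medium item, $x_{ik}$ equals the sum of $y_C$ over the patterns of type $k$ that contain it.
3. The small items of type $k$ have total size at most $\sum_Cr_Cy_C$, summed over the patterns of that type.
4. The total value of type $k$, including its giants, is at most $\pi_kn_k$. Also $\sum_k\pi_kn_k\le4\Lambda$.
5. The items of slot $k$ have total size at most $V_k$.

The optimal solution yields a feasible point. Give each light bin $j$ the type with $\pi_k=\pi_j$ and $j\in J_k$ whose $V_k$ is $c(j)$ rounded down to a power of $1+\epsilon$. By (2), replacing profits by values loses at most $\epsilon\sum_j(u(S_j)+2\pi_j)=O(\epsilon\Lambda)$. So the LP and Lemma 4.3 together account for $(1-O(\epsilon))\mathrm{OPT}$.

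**Lemma 4.4** *An LP solution can be rounded to a feasible packing with expected loss $O(\epsilon\Lambda)$.*

**Proof.** Regard $y_C$ as an edge from its bin to its giant, or to a private leaf if it has no giant. Regard $x_{ik}$ as an edge from item $i$ to a private leaf. By constraint 1, this is a fractional bipartite matching. Round it by Theorem B.

The medium items listed in a selected pattern are treated only as *positions* of the corresponding sizes. The items actually given to type $k$ are its selected giants and the items whose edge $x_{ik}$ is selected.

*Slots.* Apply Theorem B to the total size of a slot, in units of $\gamma V_k$, and to its total value, in units of $\eta\tau$. Let $v$ be its LP value. For small $\gamma$ and $\eta$, with probability at least $1-\epsilon$, the selected items fit and have value at least $(1-2\epsilon)v-\epsilon\tau$. If they do not fit, discard them. There are at most $h$ slots, so the total expected loss is $O(\epsilon\Lambda)$.

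*Types with $n_k\le N_0$.* Discard these. There are $O(\log n)$ types for each $\pi\le\eta\tau\le\eta\Lambda/\log n$. So the loss $N_0\sum_k\pi_k$ is at most $\epsilon\Lambda$ for small $\eta$.

*Types with $n_k>N_0$.* Consider the following statistics of the selected edges of type $k$:

- the number of patterns;
- their free space, and the total size of the small items, both in units of $V_k$;
- the total value, in units of $\pi_k$;
- for each size threshold, the number of medium items and the number of positions that reach it.

By constraint 2, the last two counts have the same expectation. Using brackets, it suffices to control $O(1)$ thresholds. All these statistics have coefficients $O(1)$ and means $O(n_k)$. For large $N_0$, Theorem B shows that with probability at least $1-\epsilon$, all of them are within $O(\epsilon n_k)$ of their means. If they are not, discard the type.

Otherwise match the medium items to positions of at least their size, largest first. Only $O(\epsilon n_k)$ items are left over. Fill the free spaces greedily with small items. If any small item is left over, each bin wastes less than $\epsilon V_k$, so the leftover has total size $O(\epsilon n_kV_k)$.

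All leftovers therefore fit in $O(\epsilon n_k)$ extra bins of capacity $V_k$. The type has at least $n_k/2$ real bins. Replace the contents of the least valuable real bins by those of the extra bins. This loses an $O(\epsilon)$ fraction of the type's value. By (2), every item earns at least its value.

The expected loss for the type is $O(\epsilon\pi_kn_k)$, and constraint 4 bounds the sum. □

**Theorem 2** *For every fixed $d_p$, $\mathrm{GAP}(1,d_p)$ has a randomized PTAS.*

## 5 APX-hardness

We reduce from 3-bounded 3-dimensional matching [14]. An instance has $3N$ elements, in three parts of size $N$, and $m$ triples. Each element lies in at least one and at most three triples, so $N\le m\le3N$. For some $\epsilon_0>0$, it is NP-hard to distinguish instances with a matching of size $N$ from those in which every matching has size at most $(1-\epsilon_0)N$ [17].

Number the elements $1,\dots,3N$ and the triples $1,\dots,m$. Write triple $t$ as $(e_{t1},e_{t2},e_{t3})$.

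**Theorem 3** *$\mathrm{GAP}(2,2)$ is APX-hard.*

**Proof.** Let $M=12m$. For each triple $t$ and each $k\in\{1,2,3\}$, create a bin $(t,k)$ of capacity $k$. There are two kinds of items.

- Each element $e$ gives one item. In bin $(t,k)$, its size and its profit are both $M^{e_{tk}-e}$.
- Each triple $t'$ gives three items, indexed by $l\in\{1,2,3\}$. In bin $(t,k)$, item $l$ has size $lM^{t-t'}$ and profit $2M^{t-t'}$.

Every row of either matrix is a multiple of $(M^{e_{tk}})_{t,k}$ or of $(M^t)_{t,k}$. So both ranks are at most two.

An item does not fit where its exponent is positive. Items packed with negative exponents earn at most $6m\cdot2/M=1$ in total. Consider then only the items packed with exponent zero.

The three bins of a triple can receive its three own items and its three elements. If all three own items are present, they fill the bins and earn $6$. Otherwise the profit is at most $4$ plus the number of elements present. So the profit is at most $7$, and it exceeds $6$ only if all three elements are present.

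Profit $7$ is attained by placing one element in each bin, own item $1$ in bin $2$, and own item $2$ in bin $3$. If $\nu$ is the size of a maximum matching, it follows that
$$6m+\nu\le\mathrm{OPT}\le6m+\nu+1.$$
Since $m\le3N$, this is a constant gap for large $N$. □

**Theorem 4** *$\mathrm{GAP}(3,1)$ is APX-hard, even when all profits are $1$ and all sizes and capacities are polynomially bounded integers.*

**Proof.** Form a bipartite graph. Its left vertices are the elements and an extra vertex $0$. Its right vertices are the triples. Triple $t$ has an edge to $e_{tk}$ with *threshold* $k$, for $k=1,2,3$, and an edge to $0$ with threshold $3$. The $4m$ edges are the bins.

Each vertex owns as many items as it has edges, and the items carry *labels*.

- A triple owns items with labels $0,1,2,3$.
- An element owns one item with label $1$. Its other items have label $0$.
- Vertex $0$ owns $N$ items with label $0$ and $m-N$ items with label $3$.

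There are $4m$ left items and $4m$ right items.

Let $L=1000m^2$. The bin $(u,t)$ with threshold $\theta$ has capacity $3L+\theta-4u^2-4t^2$. In this bin:

- a left item with owner $v$ and label $l$ has size $L+l+4(v^2-2uv)$;
- a right item with owner $v'$ and label $l'$ has size $2L+l'+4(v'^2-2tv')$.

Each row is a linear combination of the functions $1$, $u$ and $t$, so the rank is at most three.

Left sizes, right sizes and capacities are within $L/20$ of $L$, $2L$ and $3L$ respectively. So a bin holds at most three items. A bin with a right item holds at most one other item, which must be a left item. For such a pair, the total size minus the capacity is
$$l+l'-\theta+4(v-u)^2+4(v'-t)^2.$$
Hence the pair fits exactly when its owners are the two ends of the edge and $l+l'\le\theta$.

Suppose there is a matching of size $N$. A triple in the matching puts its labels $0,1,2$ on its three element edges, each with that element's label $1$. It puts label $3$ on its edge to $0$, with a label $0$. Every other triple puts its labels $1,2,3$ on its element edges, each with a label $0$. It puts label $0$ on its edge to $0$, with a label $3$. All $8m$ items are packed.

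Conversely, suppose that only $d$ items are unpacked. At most $d$ bins lack a right item, and they hold at most $3d$ left items. So all but $4d$ bins hold one left item and one right item. Call a triple *intact* if its four bins are all of this kind. At most $16d$ left items lie outside the bins of intact triples.

Suppose an intact triple has a left label $3$ on its edge to $0$. Its own label $0$ must then be on that edge. Its labels $1,2,3$ exhaust the other three thresholds, so it holds no left item of label $1$.

At most $N$ intact triples are not of this form. Together they hold at least $3N-16d$ left items of label $1$, and each holds at most three. So at least $N-16d$ of them hold three. These triples form a matching, since each element owns only one item of label $1$.

If every matching has size at most $(1-\epsilon_0)N$, then $d\ge\epsilon_0N/16\ge\epsilon_0m/48$. This is a constant fraction of the $8m$ items. □

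Every pair $(d_s,d_p)$ not covered by Theorems 1 and 2 has either $d_s\ge3$, or $d_s=2$ and $d_p\ge2$. Theorems 3 and 4 therefore complete the proof of the Main Theorem.

## 6 Conclusions

Sizes and profits play very different roles in GAP. With sizes of rank one, any constant profit rank admits a randomized PTAS. With unit profits, sizes of rank three already give APX-hardness. Rank two is the only size rank at which the profit rank decides the answer.

Several questions remain. Our schemes are randomized, and we do not know whether they can be made efficient, with running time $f(1/\epsilon)$ times a fixed polynomial. The reduction in Theorem 3 uses exponentially large numbers, and we have not determined the approximability of $\mathrm{GAP}(2,2)$ with polynomially bounded integer entries. Finally, Lemma 3.5 uses rank two only through the fact that two items change order at most once. It would be interesting to know whether this condition alone gives a PTAS for GAP with bin-independent profits.
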